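\documentclass[11pt]{article}

\usepackage{mathrsfs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sU}{\mathsf{U}}

\begin{document}
\title{The complete spectrum of generic time-invariant stochastic Hamiltonian systems with boundary conditions and Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent\textbf{Abstract.}\quad We consider the eigenvalue problem of an $n$-dimensional linear stochastic Hamiltonian system driven by a Brownian motion and a finite irreducible Markov chain. The coefficients depend on the regime but not on time, and they satisfy sign conditions weaker than the monotonicity condition. The spectral parameter multiplies a positive definite weight in the block $H_{22}$. We prove that for Lebesgue almost every choice of such coefficients there are at most $n$ eigenvalues, counted with multiplicity. They are the zeros of one Riccati determinant, and the rest of the spectrum of the associated self-adjoint operator is a purely absolutely continuous half-line. The bound $n$ is attained on a set of positive measure. With at least two regimes, a set of positive measure has no eigenvalue at all. The proof continues the generalized Riccati system past its singularities through complex time.

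\vspace{2mm}\noindent\textbf{Keywords.}\ Stochastic Hamiltonian system, Markov chain, eigenvalue problem, Riccati equation, absolutely continuous spectrum.

\vspace{2mm}\noindent\textbf{MSC2020.}\ 60H10, 60J27, 34L05, 47A10

\section{Introduction}
Stochastic Hamiltonian systems go back to Bismut's work \cite{B1973} on duality in optimal control. In the language of backward stochastic differential equations (BSDEs), developed by Pardoux and Peng \cite{PP1990}, they are fully coupled forward-backward equations (FBSDEs). Hu and Peng \cite{HP1995} and Peng and Wu \cite{PW1999} proved that such equations are uniquely solvable under a monotonicity condition. Ma et al.\ \cite{MWZZ2015} gave a general treatment of the scalar case.

Peng \cite{P2000} asked for which values of a parameter uniqueness breaks down, and called these values eigenvalues. In arbitrary dimension he found the first eigenvalue for a particular perturbation. In dimension one, for a perturbation of the block $H_{22}$, he found all eigenvalues under the identity
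\begin{equation}\label{peng}
H_{23}=-H_{33}H_{13}.
\end{equation}
They form a sequence tending to infinity, as in Sturm--Liouville theory. Wang and Wu \cite{WW2017} added Poisson jumps. Jing and Wang \cite{JW2021,JW2023} showed that the sequence grows quadratically and treated time-dependent coefficients.

Markov chains are the usual model for changes of regime in control and finance, see \cite{ZY2003,ZLX2021}. Chen, Hu and Wu \cite{CHW2024} brought them into the eigenvalue problem. In their system the coefficients are deterministic functions of time, and the chain enters through its compensated number of jumps. They obtained the first eigenvalue in any dimension, and a sequence of eigenvalues in dimension one under \eqref{peng} and its analogue for the jumps. These works leave open what the eigenvalues are when the dimension exceeds one, when \eqref{peng} fails, or when the coefficients switch with the regime.

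In this paper, we answer these questions for almost every system of the following class. The dimension $n$ is arbitrary, and the chain is finite and irreducible. The coefficients depend on the regime but not on time, with $H_{11}>0$, $H_{33}<0$ and $H_{44}<0$. The block $H_{22}$ is perturbed by $\rho W$ with $W>0$. For every such system we find a threshold $\rho_*$ below which there are at most $n$ eigenvalues, given by a Riccati determinant (Theorem \ref{thmA}). Our main result, Theorem \ref{thmB}, says that for Lebesgue almost every system \emph{there are no other eigenvalues}, and that the rest of the spectrum is the purely absolutely continuous half-line $[\rho_*,\infty)$. Thus, in this class, an infinite sequence of eigenvalues is an exception. With two or more regimes even the first eigenvalue can be missing, on a set of monotone systems of positive measure (Theorem \ref{thmC}). We do not treat time-dependent coefficients or other perturbations.

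The decoupling method and the dual transformation that we use are due to Peng \cite{P2000}. Our analysis below $\rho_*$ is close to his, and to the theory of regular Riccati solutions in \cite{SLY2016,ZLX2021}. Above $\rho_*$ the Riccati solution meets a singularity which the dual transformation does not remove. We go around it in complex time and show that the solution generically comes back to the real axis with a positive definite imaginary part. This rules out singular spectrum. The deformation of time is in the spirit of the complex scaling of Aguilar and Combes \cite{AC1971}. Invariance of an upper half-space is a familiar source of absolutely continuous spectrum on graphs and trees \cite{FHS2006,KLW2013}, and the instability of embedded eigenvalues is well known for Schr\"odinger operators \cite{AHS1989}.

Section 2 formulates the problem. Section 3 introduces the Riccati system, its dual transformation and its continuation to complex time. Section 4 contains the results that hold for all coefficients of the class. Section 5 determines the whole spectrum for almost all of them.

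\section{Preliminary and Problem Formulation}
Fix $T>0$ and integers $n,m\geq1$. We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $D^\top$ for the transpose and $D^*$ for the conjugate transpose of a matrix $D$, and $u\cdot v=u^\top v$ for $u,v\in\mathbb C^n$. The letters $\kappa,\delta$ denote positive constants which may change from line to line.

\subsection{Preliminary}
Let $B$ be a one-dimensional Brownian motion. Let $\alpha$ be an irreducible Markov chain on $\mathcal D=\{1,\dots,m\}$ with $\alpha_0=1$, described by a finite set $\mathcal J$ of transitions. A transition $c:i\to j$ has a rate $q_c>0$, and $V^c_t$ counts its occurrences up to time $t$. The processes $V^c$ have no common jumps and are independent of $B$. Put
\[
r^c_t=q_c\mathbf 1_{\{\alpha_{t-}=i\}},\qquad \tilde V^c_t=V^c_t-\int_0^tr^c_s\,\dd s .
\]
Loops $c:i\to i$ are allowed. They are Poisson jumps which leave the regime unchanged. Let $\mathcal J_i$ be the set of transitions starting at $i$, and let $\mathbb F$ be the augmented filtration of $B$ and the $V^c$. All these objects are defined for $t\in[0,\infty)$.

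Solutions of stochastic equations are adapted and may be complex valued. The state processes are c\`adl\`ag with square-integrable supremum. The integrands $z$ and $\theta^c$ of $B$ and $\tilde V^c$ are predictable and satisfy $\mathbb E\int_0^T(|z_t|^2+\sum_cr_t^c|\theta_t^c|^2)\dd t<\infty$, and they are identified when they agree in this norm.

Every square-integrable $\mathbb F$-martingale is a constant plus stochastic integrals with respect to $B$ and the $\tilde V^c$. Consequently, a linear BSDE with bounded coefficients, zero terminal value and a square-integrable source has a unique solution, which depends boundedly on the source (see \cite{Be2006}).

\subsection{Problem Formulation}
A Hamiltonian $H$ is a collection of real $n\times n$ matrices $H^i_{kl}$ ($i\in\mathcal D$, $1\le k,l\le3$) and $H^c_{k4},H^c_{4k}$ ($c\in\mathcal J$, $k=1,2,4$), with $H_{lk}=H_{kl}^\top$. These collections form a Euclidean space $\mathscr H$. The Hamiltonian function is
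\begin{align*}
h(i,x,y,z,\theta)={}&\tfrac12H^i_{11}x\cdot x+H^i_{21}x\cdot y+\tfrac12H^i_{22}y\cdot y+(H^i_{31}x+H^i_{32}y+\tfrac12H^i_{33}z)\cdot z\\
&+\sum_{c\in\mathcal J_i}q_c\,(H^c_{41}x+H^c_{42}y+\tfrac12H^c_{44}\theta^c)\cdot\theta^c .
\end{align*}
Fix positive definite $W_1,\dots,W_m\in\mathbb S^n$. The Hamiltonian system of $h+\frac\rho2W_iy\cdot y$, with a source $f$, is
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x_t&=\Big[H_{21}x_t+(H_{22}+\rho W)y_t+H_{23}z_t+\sum_{c\in\mathcal J}r_t^cH^c_{24}\theta_t^c+Wf_t\Big]\dd t\\
&\qquad+\sigma_t\,\dd B_t+\sum_{c\in\mathcal J}\gamma^c_t\,\dd\tilde V^c_t,\\
\dd y_t&=-\Big[H_{11}x_t+H_{12}y_t+H_{13}z_t+\sum_{c\in\mathcal J}r_t^cH^c_{14}\theta_t^c\Big]\dd t+z_t\,\dd B_t+\sum_{c\in\mathcal J}\theta^c_t\,\dd\tilde V^c_t,\\
y_T&=0,
\end{aligned}\right.
\end{equation}
where
\[
\sigma_t=H_{31}x_{t-}+H_{32}y_{t-}+H_{33}z_t,\qquad \gamma_t^c=H^c_{41}x_{t-}+H^c_{42}y_{t-}+H^c_{44}\theta^c_t .
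\]
Matrices without a regime index are evaluated at $\alpha_{t-}$. The case $m=1$, $\mathcal J=\emptyset$ is the system of \cite{P2000}. If the total jump rate in \cite{CHW2024} is one and the coefficients there are constant, then the equations of that paper have the form \eqref{sys} with $m=1$ and one loop.

\begin{definition}
A real number $\rho$ is an eigenvalue if \eqref{sys} with $f=0$ and $x_0=0$ has a nonzero solution. Its multiplicity is the dimension of the space of these solutions.
\end{definition}

\noindent\textbf{Assumption (H1)} $H^i_{11}>0$, $H^i_{33}<0$ and $H^c_{44}<0$ for all $i\in\mathcal D$, $c\in\mathcal J$.

\vspace{2mm}
Let $\mathscr H_1\subset\mathscr H$ be the open set where (H1) holds. We call $H$ \emph{monotone} if, for each $i$, $H^i_{11}>0$ and $h(i,0,\cdot)$ is negative definite in $(y,z,(\theta^c)_{c\in\mathcal J_i})$. This is the monotonicity condition of \cite{P2000,CHW2024} in the present setting, and it implies (H1).

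Let $(x,y,z,\theta)$ and $(\hat x,\hat y,\hat z,\hat\theta)$ solve \eqref{sys} with data $(\rho,f)$ and $(\hat\rho,\hat f)$, where $\rho,\hat\rho\in\mathbb C$. Apply It\^o's formula to $x\cdot\hat y-y\cdot\hat x$. The terms coming from $h$ cancel, because its Hessian is symmetric. This gives Green's identity
\begin{equation}\label{green}
y_0\cdot\hat x_0-x_0\cdot\hat y_0=\mathbb E\int_0^T\big[(\rho y+f)\cdot W\hat y-(\hat\rho\hat y+\hat f)\cdot Wy\big]\dd t .
\end{equation}

Let $\mathbb H=L^2_{\mathbb F}(0,T;\mathbb C^n)$ with the scalar product $(f,g)=\mathbb E\int_0^Tg_t^*W_{\alpha_t}f_t\,\dd t$. Under (H1), define an operator $\mathcal L$ in $\mathbb H$ by declaring $\mathcal Ly=f$ if $y$ belongs to a solution of \eqref{sys} with $\rho=0$ and $x_0=0$. This is unambiguous: $y$ determines $z$, $\theta$ and its own drift, hence $x$ because $H_{11}$ is invertible, hence $f$. The system \eqref{sys} with $x_0=0$ now reads $(\mathcal L-\rho)y=f$. So the eigenvalues defined above are those of $\mathcal L$, with the same multiplicities. By \eqref{green}, $\mathcal L$ is symmetric. A functional-analytic view of the problem is also discussed in the appendix of \cite{JW2023}.

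\section{Generalized Riccati System and Dual Transformation}

\subsection{The Riccati system}
It is convenient to treat the Brownian motion in regime $i$ as an additional loop $b_i:i\to i$. A \emph{channel} is an element of $\mathcal J\cup\{b_1,\dots,b_m\}$. The symbol $\sum_{c:i\to j}$ denotes the sum over all channels starting at the given $i$, where $j$ stands for the endpoint of $c$. Define
\begin{gather*}
A_{b_i}=H^i_{31},\qquad C_{b_i}=H^i_{32},\qquad R_{b_i}=H^i_{33},\\
A_c=\sqrt{q_c}\,(I+H^c_{41}),\qquad C_c=\sqrt{q_c}\,(H^c_{42}-H^c_{44}),\qquad R_c=H^c_{44}\qquad(c\in\mathcal J),\\
E_i=H^i_{21}-\sum_{c\in\mathcal J_i}q_c(\tfrac12I+H^c_{41}),\qquad G_i=H^i_{22}-\sum_{c\in\mathcal J_i}q_c(H^c_{24}+H^c_{42}-H^c_{44}).
\end{gather*}
Then $(H_{11},E,G,A,C,R)$ are affine coordinates on $\mathscr H$. We use the reversed time $\tau=T-t$, and a prime denotes $\partial_\tau$. The generalized Riccati system for symmetric matrices $K=(K_1,\dots,K_m)$ is
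\begin{equation}\label{ric}
\left\{\begin{aligned}
K_i'&=H^i_{11}+E_i^\top K_i+K_iE_i+K_i(G_i+\rho W_i)K_i\\
&\qquad+\sum_{c:i\to j}(A_c+C_cK_i)^\top\Theta_c\,(A_c+C_cK_i),\\
\Theta_c&=K_j(I-R_cK_j)^{-1},\qquad K_i(0)=0 .
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{decouple}
Let $H\in\mathscr H$ and $\rho\in\mathbb C$. Suppose that \eqref{ric} has a solution on $[0,T]$ with all $I-R_cK_j$ invertible. Then \eqref{sys} has a unique solution for every $x_0\in\mathbb C^n$ and $f\in\mathbb H$, and it depends boundedly on $(x_0,f)$. It satisfies
\[
y_t=K_{\alpha_t}(T-t)x_t+\varphi_t,
\]
where $\varphi$, with integrands $\zeta,\eta^c$, solves a linear BSDE with source $KWf$ and $\varphi_T=0$. The process $x$ solves a linear SDE whose inhomogeneous terms are linear in $(\varphi,\zeta,\eta,f)$. In each regime, the coefficients of both equations are polynomials in $\rho$ and in the entries of the matrices $K_j$ and $(I-R_cK_j)^{-1}$.
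\end{lemma}
\begin{proof}
Put $\varphi=y-K_\alpha x$. In regime $i$ its martingale integrands are
\[
\zeta=z-K_i\sigma,\qquad\eta^c=\theta^c-K_j(x+\gamma^c)+K_ix .
\]
The coefficients of $z$ and $\theta^c$ here are the invertible matrices $I-K_jR_c$. So $(x,y,z,\theta)\mapsto(x,\varphi,\zeta,\eta)$ is a linear change of variables, bounded together with its inverse. If $\dot x,\dot y$ denote the drifts in \eqref{sys}, the drift of $\varphi$ is
\[
K_i'x+\dot y-K_i\dot x-\sum_{c\in\mathcal J_i}q_c(K_j-K_i)(x+\gamma^c).
\]
It is linear in $(x,\varphi,\zeta,\eta,f)$. To find the coefficient of $x$, set the other variables to zero. Then
\[
y=K_ix,\qquad z=\Theta_{b_i}(A_{b_i}+C_{b_i}K_i)x,\qquad\sqrt{q_c}\,(y+\theta^c)=\Theta_c(A_c+C_cK_i)x .
\]
Since $K_j(x+\gamma^c)=y+\theta^c$, a transition $c\in\mathcal J_i$ contributes the negative of
\begin{align*}
&q_c\big[(H^c_{14}+K_iH^c_{24})\theta^c+(K_j-K_i)(x+\gamma^c)\big]=(A_c+C_cK_i)^\top\sqrt{q_c}\,(y+\theta^c)\\
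&\qquad\qquad-q_c\big[K_i+H^c_{14}K_i+K_iH^c_{41}+K_i(H^c_{24}+H^c_{42}-H^c_{44})K_i\big]x .
\end{align*}
Hence \eqref{ric} says exactly that the coefficient of $x$ vanishes. The system is therefore equivalent to a BSDE for $\varphi$ followed by an SDE for $x$.
\end{proof}

\subsection{Dual transformation}
The dual transformation exchanges $x$ and $y$. It replaces $K_i$ by $P_i=K_i^{-1}$, and \eqref{ric} becomes
\begin{equation}\label{dual}
\begin{aligned}
-P_i'&=P_iH^i_{11}P_i+P_iE_i^\top+E_iP_i+G_i+\rho W_i\\
&\qquad+\sum_{c:i\to j}(A_cP_i+C_c)^\top\Theta_c\,(A_cP_i+C_c),\qquad\Theta_c=(P_j-R_c)^{-1}.
\end{aligned}
\end{equation}
For $\lambda\in\mathbb R$, let $H^{[\lambda]}\in\mathscr H$ have the Hamiltonian function
\[
h(i,x-\lambda y,y,z,\theta)+\frac\lambda2\Big(z\cdot z+\sum_{c\in\mathcal J_i}q_c\,\theta^c\cdot\theta^c\Big).
\]
The maps $H\mapsto H^{[\lambda]}$ form a one-parameter group of affine bijections.

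\begin{lemma}\label{shift}
A quadruple $(x,y,z,\theta)$ solves \eqref{sys} for $H$ if and only if $(x+\lambda y,y,z,\theta)$ solves it for $H^{[\lambda]}$, with the same $\rho$ and $f$. The substitution $P_i\mapsto P_i+\lambda I$, $R_c\mapsto R_c+\lambda I$ carries \eqref{dual} for $H$ into \eqref{dual} for $H^{[\lambda]}$.
\end{lemma}
\begin{proof}
The first claim follows by differentiating the new Hamiltonian function. For the second, $H_{11}$ and $A$ are unchanged, while $E,G,C,R$ become $E-\lambda H_{11}$, $G-\lambda(E+E^\top)+\lambda^2H_{11}$, $C-\lambda A$ and $R+\lambda I$.
\end{proof}

We need further changes of variables. Suppose that the $R_c$ are invertible, and put $\sU_c=R_c^{-1}$. Then
\begin{equation}\label{theta}
\Theta_c=\sU_c(\sU_c-K_j)^{-1}\sU_c-\sU_c .
\end{equation}
So \eqref{ric} reads $K'=F(K)$, where
\begin{equation}\label{pole}
\begin{aligned}
F_i(K)&=\sD_i+\sE_i^\top K_i+K_i\sE_i+K_i\sG_iK_i+\sum_{c:i\to j}S_c^\top(\sU_c-K_j)^{-1}S_c,\\
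S_c&=\sA_c+\sC_cK_i .
\end{aligned}
\end{equation}
Here $\sA_c=\sU_cA_c$, $\sC_c=\sU_cC_c$ and, with sums over the channels starting at $i$,
\begin{gather*}
\sD_i=H^i_{11}-\sum A_c^\top\sU_cA_c,\qquad\sE_i=E_i-\sum C_c^\top\sU_cA_c,\\
\sG_i=G_i+\rho W_i-\sum C_c^\top\sU_cC_c .
\end{gather*}
We call $p=(\sD,\sE,\sG,\sA,\sC,\sU)$, with $\sD,\sG,\sU$ symmetric, the \emph{parameter} of the field \eqref{pole}. For each real $\rho$, the map $H\mapsto p$ is a diffeomorphism of $\mathscr H_1$ onto the open set
\[
\mathcal P=\{p\ \text{real}:\ \sU_c<0\text{ and }F_i(0)>0\text{ for all }c,i\}.
\]

\begin{lemma}\label{charts}
For $M\in(\mathbb S^n)^m$, the substitution $\hat K_i=K_i-M_i$ preserves the form \eqref{pole} and induces a linear isomorphism $p\mapsto p_M$ of the parameter space. The substitution $\hat K_i=-K_i^{-1}$ preserves the form \eqref{pole} and induces a smooth involution of the set of parameters with all $\sU_c$ invertible. In both cases $\sU_c$ is transformed in the same way as $K_j$.
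\end{lemma}
\begin{proof}
The first claim is immediate, with $\hat\sU_c=\sU_c-M_j$, $\hat\sA_c=\sA_c+\sC_cM_i$ and $\hat\sC_c=\sC_c$. In the second case the new field is $\hat K_iF_i\hat K_i$. With $\hat\sU_c=-\sU_c^{-1}$ we have
\[
S_c\hat K_i=\sA_c\hat K_i-\sC_c,\qquad(\sU_c-K_j)^{-1}=\hat\sU_c(\hat\sU_c-\hat K_j)^{-1}\hat\sU_c-\hat\sU_c .
\]
This gives the form \eqref{pole} with $\hat\sA_c=-\hat\sU_c\sC_c$ and $\hat\sC_c=\hat\sU_c\sA_c$. A second application restores $\sA,\sC,\sU$ and the field, hence also $\sD,\sE,\sG$.
\end{proof}

Identify a complex symmetric matrix $K_i$ with its graph $\{y=K_ix\}$. This is a point of the compact manifold $\Lambda$ of Lagrangian subspaces of $\mathbb C^{2n}$. A point $K\in\Lambda^m$ is called
\begin{itemize}
\item \emph{finite} if all its components are graphs;
\item \emph{real} if it is invariant under complex conjugation;
\item \emph{regular} if $K_j$ is transversal to the graph of $\sU_c$ for every channel $c:i\to j$.
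\end{itemize}
By a \emph{chart} we mean the coordinates $\hat K_i=(M_i-K_i)^{-1}$, where $M\in(\mathbb S^n)^m$ and all $M_j-\sU_c$ are invertible. The charts with rational $M$ cover $\Lambda^m$.

By Lemma \ref{charts}, $F$ extends to a holomorphic vector field on the set of regular points, and it has the form \eqref{pole} in every chart. A blow-up of $K$ at a regular point is therefore harmless. By \eqref{theta}, $\Theta_c$ is a coordinate on the set of subspaces transversal to the graph of $\sU_c$. So a set on which all $\Theta_c$ are bounded is relatively compact among the regular points.

At a finite regular point put
\[
L_c=(\sU_c-K_j)^{-1}S_c,\qquad\mathcal A_i=\sE_i+\sG_iK_i+\sum_{c:i\to j}\sC_c^\top L_c .
\]
For two such points $K,\tilde K$ and $\Delta=K-\tilde K$, we have
\begin{equation}\label{diff}
F_i(K)-F_i(\tilde K)=\tilde{\mathcal A}_i^\top\Delta_i+\Delta_i\mathcal A_i+\sum_{c:i\to j}\tilde L_c^\top\Delta_jL_c .
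\end{equation}
Indeed, $S_c^\top L_c-\tilde S_c^\top\tilde L_c=(S_c-\tilde S_c)^\top L_c+\tilde L_c^\top(S_c-\tilde S_c)+\tilde L_c^\top\Delta_jL_c$. The same computation, with $\tilde K=\bar K$ and $\bar\rho$ in place of $\rho$ at $\tilde K$, shows that $X=\im K$ satisfies, along a solution in real time,
\begin{equation}\label{imag}
X_i'=\mathcal A_i^*X_i+X_i\mathcal A_i+\sum_{c:i\to j}L_c^*X_jL_c+(\im\rho)\,K_i^*W_iK_i .
\end{equation}

\subsection{Continuation through complex time}
Let (H1) hold. Denote by $\mathfrak S$ the set of finite $K$ with $\im K_i>0$ for all $i$, a product of Siegel half-spaces. Its points are regular, and $\im\Theta_c>0$ there. For $K\in\mathfrak S$ put
\[
\mu(K)=\min_i\min_{v\ne0}\frac{v^*(\im K_i)v}{|v|^2+|K_iv|^2}.
\]
If $\mu(K)\ge\delta$, then $\im K_i\ge\delta I$ and $\|K_i\|\le1/\delta$. So the sets $\{\mu\ge\delta\}$ are compact in $\mathfrak S$.

\begin{lemma}\label{siegel}
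Let $\im\rho\ge0$. The flow $\Phi_r$ of $F$ is defined on $\mathfrak S$ for all $r\ge0$ and maps $\mathfrak S$ into itself. Moreover, $\mu(\Phi_rK)\ge e^{-\kappa r}\mu(K)$.
\end{lemma}
\begin{proof}
Along a solution in $\mathfrak S$ the function $\mu$ is locally Lipschitz. At a time where it is differentiable, choose a minimizing pair $(i,v)$ with $|v|^2+|K_iv|^2=1$. Extend $v$ to nearby times by $v'=-\mathcal A_iv$, and put $w=K_iv$. Then
\[
v'=-\sE_iv-\sG_iw-\sum_{c:i\to j}\sC_c^\top L_cv,\qquad w'=\sD_iv+\sE_i^\top w+\sum_{c:i\to j}\sA_c^\top L_cv .
\]
Let $s^2=\sum_{c:i\to j}|L_cv|^2$. At the chosen time, $(|v|^2+|w|^2)'\le\kappa(1+s)$, where $\kappa$ depends only on the parameter. Also $(v^*X_iv)'\ge\mu s^2$ by \eqref{imag}. The quotient $v^*X_iv/(|v|^2+|w|^2)$ touches $\mu$ from above, so it has the same derivative. Hence
\[
\mu'\ge\mu\,(s^2-\kappa s-\kappa)\ge-(\kappa+\kappa^2/4)\,\mu .
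\]
This proves the estimate. It also keeps the solution in a compact subset of $\mathfrak S$ on bounded time intervals.
\end{proof}

The solution of \eqref{ric} is holomorphic near $\tau=0$, and $K_i(\tau)=\tau H^i_{11}+O(\tau^2)$. Thus $K(\ii s)\in\mathfrak S$ and $\mu(K(\ii s))\ge\delta s$ for $0<s<\varepsilon_0$, where $\varepsilon_0$ is locally uniform in $(H,\rho)$. For $\im\rho\ge0$ we define $K$ on the half-strip $\Pi=\{r+\ii s:r\ge0,\ 0<s<\varepsilon_0\}$ by
\[
K(r+\ii s)=\Phi_r(K(\ii s)).
\]
A flow preserves its own vector field, so $\partial_sK=\ii F(K)=\ii\,\partial_rK$. Hence $K$ is a holomorphic solution with values in $\mathfrak S$, and
\begin{equation}\label{lower}
\mu(K(r+\ii s))\ge\delta se^{-\kappa r}.
\end{equation}

If $\im\rho>0$, then \eqref{imag} gives $X_i(\tau)=\frac13\tau^3(\im\rho)H^i_{11}W_iH^i_{11}+O(\tau^4)$ for small real $\tau$. By Lemma \ref{siegel}, the solution then exists for all real $\tau\ge0$ and lies in $\mathfrak S$ for $\tau>0$. By continuity of the flow, it continues the solution on $\Pi$ holomorphically.

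\begin{definition}
Let $\rho$ be real. A time $\tau>0$ is regular if $K$ extends from $\Pi$ to a holomorphic map of a neighbourhood of $\tau$ into the set of regular points. It is ordinary if, in addition, $K(\tau)$ is finite. A time which is not regular is singular. The first singular time is denoted by $\tau_*(\rho)\in(0,\infty]$.
\end{definition}

By continuity of the flow, $\tau_*(\rho)$ is the lifetime of the real solution of \eqref{ric} in the set of regular points. In particular, $\tau_*>\tau$ is an open condition on $(H,\rho,\tau)$. For $0<\varepsilon<\varepsilon_0$, let $\Gamma_{\tau,\varepsilon}$ be the polygonal path $0\to\ii\varepsilon\to\tau+\ii\varepsilon\to\tau$.

\begin{lemma}\label{boundary}
Let (H1) hold and let $\rho$ be real.

\noindent(i) Let $\tau_k\to\tau>0$, where each $\tau_k$ lies in $\Pi$ or is a regular time. If $K(\tau_k)$ tends to a regular point, then $\tau$ is regular. The ordinary times form an open set of full measure.

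\noindent(ii) If $K$ is real at one point of an interval of regular times, it is real on that interval, and $\Theta_c'>0$ there. In every chart, $\hat K_i'(\tau)\ge\delta e^{-\kappa\tau}I$ at those times of the interval for which $K(\tau)$ lies in the chart. Here $\delta$ depends on the chart.

\noindent(iii) If $K(\tau)\in\mathfrak S$ at a regular time $\tau$, then all later times are ordinary, and $K\in\mathfrak S$ at these times.

\noindent(iv) If $\tau$ is ordinary, then for all nearby real $H$ and complex $\rho$ the solution along $\Gamma_{\tau,\varepsilon}$ is finite and regular. It is analytic in $H$ and holomorphic in $\rho$. In particular, $\tau$ stays ordinary for nearby real $(H,\rho)$.
\end{lemma}
\begin{proof}
(i) The local solutions through $K(\tau_k)$ exist on discs of a fixed radius, and they agree with $K$ on the part of the disc in $\Pi$. This proves the first claim. The functions $K_j$ and $(\sU_c-K_j)^{-1}$ have positive imaginary part on $\Pi$. By Fatou's theorem they have finite vertical limits at almost every $\tau>0$, and such a $\tau$ is ordinary.

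(ii) The field is real, so it preserves the real points. A holomorphic function which is real on an interval and has positive imaginary part above it has a positive derivative on the interval. Applied to $v\cdot\Theta_cv$ with $v\in\mathbb R^n\setminus\{0\}$, this gives $\Theta_c'>0$. For $K\in\mathfrak S$ and $u=(M_i-K_i)v$ we have
\[
u^*(\im\hat K_i)u=v^*(\im K_i)v\ge\frac{\mu(K)}{1+\|M_i\|^2}\,|u|^2 .
\]
Now use \eqref{lower} and $\hat K_i'(\tau)=\lim_{s\downarrow0}s^{-1}\im\hat K_i(\tau+\ii s)$.

(iii) We have $K(\tau+r+\ii s)\to\Phi_r(K(\tau))\in\mathfrak S$ as $s\downarrow0$. Apply (i).

(iv) For the given $(H,\rho)$, the solution is finite and regular on the compact path. The claim is the analytic dependence of solutions on parameters.
\end{proof}

\section{The Case of Arbitrary Coefficients}
Throughout this section $H\in\mathscr H_1$. By Lemma \ref{decouple} and Section 3.3, $\mathcal L-\rho$ is onto when $\im\rho>0$. By conjugation the same holds when $\im\rho<0$. The domain of $\mathcal L$ is dense: if $g=(\mathcal L-\ii)y$ is orthogonal to it, then $\im(g,y)=0$ gives $y=0$. Since $\mathcal L$ is symmetric, it is self-adjoint.

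We first study the Riccati system before its first singular time.

\begin{lemma}\label{threshold}
For real $\rho$ and $0<\tau<\tau_*(\rho)$, the matrices $P_j(\tau,\rho)$ are finite and strictly decreasing in both variables, and $P_j>R_c$ for all $c:i\to j$. There is $\rho_*\in\mathbb R$ such that
\[
\{\rho:\tau_*(\rho)>T\}=(-\infty,\rho_*).
\]
For any one regime $i$, the number $\rho_*$ has an upper bound which depends only on $T,H^i_{11},E_i,G_i,W_i$ and is locally uniform in them. For sufficiently negative $\rho$, we have $0<K_i\le I$ on $(0,T]$ for all $i$.
\end{lemma}
\begin{proof}
By Lemma \ref{boundary}(ii), $\Theta_c$ increases strictly from $\Theta_c(0)=0$. For fixed $\tau>0$ it is holomorphic in $\rho$, with positive imaginary part when $\im\rho>0$. So $\partial_\rho\Theta_c>0$ as well. The claims on $P_j=R_c+\Theta_c^{-1}$ follow.

The set $J=\{\rho:\tau_*(\rho)>T\}$ is open. Suppose that $(\rho_1,\rho_2]\subset J$. For $\rho$ in this interval and $\tau\le T$, we have $0\le\Theta_c(\tau,\rho)\le\Theta_c(T,\rho_2)$. These trajectories stay in one compact set of regular points, so $\rho_1\in J$. Hence $J$ contains every number to the left of any of its points.

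While $K_j$ stays finite it is positive definite, and $0\le\Theta_c\le K_j$ because $R_c<0$. Consider the first time at which some $K_i$ has the eigenvalue $1$, with unit eigenvector $v$. Then \eqref{ric} gives $0\le v\cdot K_i'v\le\kappa+\rho\,v\cdot W_iv$. For very negative $\rho$ this is impossible. So $0<K_i\le I$ for all $\tau>0$, and $\rho\in J$.

Finally, let $\rho\in J$ be positive, let $v$ be a real unit vector, and put $\psi=v\cdot P_iv$. Dropping the nonnegative sum in \eqref{dual}, we obtain $\psi'\le-\delta\psi^2-(\delta\rho-\kappa)$, with constants determined by $H^i_{11},E_i,G_i,W_i$. If $\delta\rho>\kappa$, such a function cannot stay finite on an interval longer than $\pi/\sqrt{\delta(\delta\rho-\kappa)}$. This bounds $J$ from above.
\end{proof}

Since $T$ is arbitrary, the lemma also shows that $\tau_*(\rho)$ is nonincreasing. The next lemma connects the continued Riccati solution with the spectrum.

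\begin{lemma}\label{ac}
If $T$ is an ordinary time for $\rho_0\in\mathbb R$, then $\mathcal L$ has neither eigenvalues nor singular continuous spectrum in a neighbourhood of $\rho_0$.
\end{lemma}
\begin{proof}
Let $a$ and $a_c$ be real polynomials, and let $g$ be an $\mathbb R^n$-valued polynomial. Put
\[
Z_t=\exp\Big(\ii\int_0^ta(s)\,\dd B_s+\ii\sum_{c\in\mathcal J}\int_0^ta_c(s)\,\dd V_s^c\Big),\qquad f_t=Z_t\,g(t).
\]
These $f$ span a dense subspace of $\mathbb H$. Indeed, let $k\in\mathbb H$ be orthogonal to all of them. For almost every $t$, we have $\mathbb E[\bar Z_tW_{\alpha_t}k_t]=0$ for all $a,a_c$ with rational coefficients. By approximation this holds for all step functions $a,a_c$. The increments of $B$ and the $V^c$ generate $\mathcal F_t$, so uniqueness of Fourier transforms gives $k_t=0$.

Let $\im\rho>0$. We compute $((\mathcal L-\rho)^{-1}f,f)$ by Lemma \ref{decouple}. Call a function of $(t,\rho)$ \emph{admissible} if it is a polynomial in $\rho$ and in the entries of the matrices $K_j(T-t)$ and $(I-R_cK_j(T-t))^{-1}$, with entire functions of $t$ as coefficients.

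Try $\varphi_t=Z_t\phi_{\alpha_t}(t)$ with deterministic $\phi_i$. In regime $i$ this process has the integrands $\zeta=\ii aZ\phi_i$ and $\eta^c=Z_-(e^{\ii a_c}\phi_j-\phi_i)$, and the drift
\[
Z\Big[\frac{\dd\phi_i}{\dd t}-\frac12a^2\phi_i+\sum_{c\in\mathcal J_i}q_c(e^{\ii a_c}\phi_j-\phi_i)\Big].
\]
The factor $Z$ cancels from the BSDE. What remains is an inhomogeneous linear ODE for $(\phi_i)$ with admissible coefficients and $\phi(T)=0$. By uniqueness, its solution gives $\varphi$.

Next put $u_i(t)=\mathbb E[\bar Z_tx_t\mathbf 1_{\{\alpha_t=i\}}]$. In each regime, the drift of the process under the expectation is an admissible linear combination of $\bar Zx$, $\bar Z\varphi$, $\bar Z\zeta$, $\bar Z\eta^c$ and $\bar Zf$. Since $|Z|=1$, the last four are deterministic in each regime. The probabilities $\mathbb P(\alpha_t=i)$ are entire in $t$. Hence $(u_i)$ solves a linear ODE with admissible coefficients, with a source which is affine in $\phi$, and with $u(0)=0$. Finally,
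\begin{equation}\label{matrixel}
((\mathcal L-\rho)^{-1}f,f)=\int_0^T\sum_ig(t)\cdot W_i\big[K_i(T-t)u_i(t)+\mathbb P(\alpha_t=i)\phi_i(t)\big]\dd t .
\end{equation}

For $\rho$ near $\rho_0$ with $\im\rho>0$, admissible functions are holomorphic in $\tau=T-t$ on the closed rectangle bounded by $[0,T]$ and $\Gamma_{T,\varepsilon}$. So we may solve both ODEs, and evaluate \eqref{matrixel}, along $\Gamma_{T,\varepsilon}$ instead of $[0,T]$. By Lemma \ref{boundary}(iv), the resulting expression is holomorphic in $\rho$ on a full disc around $\rho_0$, and the disc does not depend on $f$. By Stone's formula, the spectral measure of $f$ is absolutely continuous on the real diameter of this disc. The vectors with this property form a closed subspace, which must be $\mathbb H$.
\end{proof}

\begin{lemma}\label{unique}
Let $\rho$ be real. A solution of \eqref{sys} with $f=0$ and $x_0=y_0=0$ vanishes identically.
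\end{lemma}
\begin{proof}
By Lemma \ref{boundary}(i), there is $s>0$ such that $T+s$ is ordinary for $\rho$. Define a process on $[0,T+s]$ as follows. It is zero on $[0,s]$ and on the event $\{\alpha_s\ne1\}$. On $\{\alpha_s=1\}$ it continues as the copy of the given solution driven by the noise after time $s$. By the Markov property, it solves \eqref{sys} with horizon $T+s$ and $x_0=0$. By Lemma \ref{ac}, $\rho$ is not an eigenvalue for this horizon. Since $\mathbb P(\alpha_s=1)>0$, the given solution is zero.
\end{proof}

We can now state the first of our results.

\begin{theorem}\label{thmA}
Let (H1) hold. Then $\mathcal L$ is self-adjoint, and every eigenvalue has multiplicity at most $n$. A number $\rho<\rho_*$ belongs to the spectrum if and only if
\begin{equation}\label{det}
\det P_1(T,\rho)=0,
\end{equation}
and then it is an eigenvalue of multiplicity $\dim\ker P_1(T,\rho)$. The total multiplicity $N$ of these eigenvalues is the number of negative eigenvalues of the matrix $P_*=\lim_{\rho\uparrow\rho_*}P_1(T,\rho)$. In particular, $N\le n$.
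\end{theorem}
\begin{proof}
By Lemma \ref{unique}, an eigenfunction is determined by $y_0\in\mathbb C^n$. This bounds the multiplicities.

Let $\rho<\rho_*$, and choose $\lambda$ with $R_c+\lambda I>0$ for all $c$. By Lemmas \ref{shift} and \ref{threshold}, the matrices $(P_i+\lambda I)^{-1}$ solve \eqref{ric} for $H^{[\lambda]}$ on $[0,T]$ and satisfy the hypothesis of Lemma \ref{decouple}. So the solutions of \eqref{sys} for $H$ are parametrized by $x_0+\lambda y_0$, and
\[
y_0=(P_1(T,\rho)+\lambda I)^{-1}(x_0+\lambda y_0)+\varphi_0,
\]
where $\varphi_0$ is a bounded linear function of $f$. They are therefore also parametrized by $y_0$, and the condition $x_0=0$ reads
\[
P_1(T,\rho)\,y_0=(P_1(T,\rho)+\lambda I)\varphi_0 .
\]
This proves the criterion \eqref{det} and the formula for the multiplicity. The ordered eigenvalues of $P_1(T,\rho)$ are continuous and strictly decreasing in $\rho$, bounded below, and positive for very negative $\rho$. Each of them vanishes exactly once if its limit is negative, and never otherwise.
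\end{proof}

\section{The Case of Generic Coefficients}
It remains to study $\rho\ge\rho_*$, where a singular time occurs in $(0,T]$. We shall show that, for almost every $H$ and all but countably many $\rho$, the continued solution lies in $\mathfrak S$ at every time after $\tau_*(\rho)$.

\subsection{The Riccati solution after a singular time}
We begin with an explicit algebraic condition. Put
\[
J_0=H^1_{31},\qquad J_1=H^1_{33}H^1_{11}H^1_{31}+H^1_{32}H^1_{11}+E_1H^1_{31}-H^1_{31}E_1 .
\]

\noindent\textbf{Assumption (H2)} The matrices $I,J_0,J_1$ generate the algebra $\mathbb C^{n\times n}$, and $I+H^c_{41}$ is invertible for every transition $c$ which is not a loop.

\vspace{2mm}
The pair $(J_0,J_1)$ can be prescribed at will by choosing $H^1_{31}$ and $H^1_{32}$. So (H2) fails only on a proper algebraic subset of $\mathscr H$.

\begin{lemma}\label{dichotomy}
Let (H1) and (H2) hold, and let $\rho$ be real. At every regular time, $K$ is either real or in $\mathfrak S$.
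\end{lemma}
\begin{proof}
Write $L=L_{b_1}$ and $\nabla L=L'+\mathcal A_1L-L\mathcal A_1$. We have
\[
L_c=(I-R_cK_j)^{-1}(A_c+C_cK_i),\qquad\mathcal A_1(0)=E_1 .
\]
Hence $L_c(0)=A_c$, $L(0)=J_0$ and $\nabla L(0)=J_1$, whatever the value of $\rho$. Choose $n^2$ words in $J_0,J_1$ which form a basis of $\mathbb C^{n\times n}$. Let $\chi(\tau)$ be the $n^2\times n^2$ determinant of the same words in $L(\tau),\nabla L(\tau)$, multiplied by $\det L_c(\tau)$ for every $c$ which is not a loop. Then $\chi$ is holomorphic near $0$, on $\Pi$, and near every ordinary time. Since $\chi(0)\ne0$, it does not vanish on any interval of ordinary times.

Let $\tau$ be regular. In the same interval of regular times, to the left of $\tau$, choose an open interval $I_0$ of ordinary times on which $\chi\ne0$ and every $X_i=\im K_i$ has constant rank. On $I_0$ we have $X_i\ge0$, and the spaces $\ker X_i\subset\mathbb C^n$ form smooth bundles. Let $v$ be a section of $\ker X_i$. Differentiating $X_iv=0$ gives $v^*X_i'v=0$. By \eqref{imag},
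\[
L_cv\in\ker X_j\qquad\text{for all }c:i\to j .
\]
Using \eqref{imag} again, we get $0=(X_iv)'=X_i(v'+\mathcal A_iv)$.

Thus $\ker X_1$ is invariant under $L$ and under $\partial_\tau+\mathcal A_1$, hence under their commutator $\nabla L$. As $\chi\neq0$, it is $\{0\}$ or $\mathbb C^n$. The chain is irreducible and the $L_c$ between different regimes are invertible, so all $\ker X_i$ have the same dimension. Therefore $K$ is real on $I_0$ or lies in $\mathfrak S$ on $I_0$. Lemma \ref{boundary}(ii) and (iii) carry either conclusion to $\tau$.
\end{proof}

\begin{definition}
A real number $\rho$ is exceptional for $H$ if $K$ is real at some regular time $\tau>\tau_*(\rho)$. The set of exceptional numbers is denoted by $\mathcal E(H)$.
\end{definition}

Regular times are dense. So Lemmas \ref{dichotomy} and \ref{boundary}(iii) give, under (H1) and (H2),
\begin{equation}\label{good}
\rho\notin\mathcal E(H),\ \ \tau>\tau_*(\rho)\quad\Longrightarrow\quad\tau\text{ is ordinary and }K(\tau)\in\mathfrak S .
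\end{equation}
We must show that $\mathcal E(H)$ is small. The reason is that a real increasing solution can leave a singularity only at very special points. For a real parameter $p$, let
\[
\Sigma_p=\big\{K\in(\mathbb S^n)^m:\ (\sU_c-K_j)e=0\text{ and }S_c^\top e=0\text{ for some }c:i\to j,\ e\in\mathbb R^n\setminus\{0\}\big\}.
\]

\begin{lemma}\label{onesided}
Let $p$ be a real parameter. Let $K$ be a bounded real solution of $K'=F(K)$ on a bounded interval $(\tau_1,\tau_2]$, with regular values and with $K_i'\ge\delta I$ for all $i$. Then $K'$ is bounded and $L_c\in L^2(\tau_1,\tau_2)$ for all $c$. If the limit $K(\tau_1+)$ is not regular, it belongs to $\Sigma_p$.
\end{lemma}
\begin{proof}
By \eqref{diff}, $Y=K'$ satisfies $Y_i'=\mathcal A_i^\top Y_i+Y_i\mathcal A_i+\sum_{c:i\to j}L_c^\top Y_jL_c$. Put
\[
u=1+\sum_i\operatorname{tr}Y_i,\qquad\ell^2=\sum_c\operatorname{tr}(L_c^\top L_c).
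\]
Since $K$ is bounded, $u$ is integrable and $\|\mathcal A_i\|\le\kappa(1+\ell)$. Hence
\[
u'\ge\delta\ell^2-\kappa u(1+\ell)\ge\tfrac\delta2\ell^2-\kappa u^2 .
\]
In particular $(\log u)'\ge-\kappa u$. Integrating up to $\tau_2$ shows that $u$ is bounded. The same inequality then gives $\ell\in L^2$.

Suppose that $(\sU_c-K_j(\tau_1+))e=0$. Since $K'$ is bounded,
\[
|S_c^\top e|=|L_c^\top(\sU_c-K_j)e|\le\kappa(\tau-\tau_1)\,\ell(\tau).
\]
The right side tends to zero along a sequence $\tau\downarrow\tau_1$, because $\ell\in L^2$. So $S_c^\top e=0$ at the limit point.
\end{proof}

Call $p$ \emph{nondegenerate} if $\sA_c$ is invertible for every channel which is not a loop, and $\sA_c+\sC_c\sU_c$ has nonzero symmetric part for every loop, including the $b_i$. Almost every real $p$ is nondegenerate. Let $\mathcal Z_p$ be the set of endpoints $K(\tau_2)$ of all solutions as in Lemma \ref{onesided} for which $K(\tau_1+)$ is not regular. Put $d=\dim(\mathbb S^n)^m$.

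\begin{lemma}\label{null}
If $p$ is nondegenerate, then $\mathcal Z_p$ has Lebesgue measure zero in $(\mathbb S^n)^m$.
\end{lemma}
\begin{proof}
We first show that the semialgebraic set $\Sigma_p$ is empty or has dimension at most $d-2$. Fix $c:i\to j$. The direction of $e$ varies in a space of dimension $n-1$. For fixed $e$, the equation $K_je=\sU_ce$ has codimension $n$. If $i\ne j$, then $\sA_c^\top e+K_i\sC_c^\top e=0$ is a further nontrivial affine condition, on $K_i$. If $i=j$, the two equations imply $e\cdot(\sA_c+\sC_c\sU_c)e=0$, which confines the direction of $e$ to a proper quadric. In both cases the claim follows.

By translation of time, take $\tau_1=0$. For an integer $k$, consider the solutions for which $\tau_2$, $\sup|K|$, $\sup|K'|$ and $\int\ell^2$ are at most $k$. By \eqref{diff}, the difference $\Delta$ of two of them satisfies $|\Delta'|\le\kappa(1+\ell)(1+\tilde\ell)|\Delta|$ on their common interval. Gronwall's inequality gives
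\[
|K(\tau_2)-\tilde K(\tilde\tau_2)|\le\kappa\big(|K(0+)-\tilde K(0+)|+|\tau_2-\tilde\tau_2|\big),
\]
with $\kappa$ depending only on $k$ and $p$. By Lemma \ref{onesided}, $\mathcal Z_p$ is thus a countable union of Lipschitz images of subsets of $\Sigma_p\times\mathbb R$. The latter set has dimension at most $d-1$.
\end{proof}

Lemma \ref{null} concerns almost every trajectory of a fixed field, whereas our trajectory must start at $K=0$. We bridge this gap by Lemma \ref{charts}, which turns a change of the starting point into a change of the coefficients.

\begin{lemma}\label{countable}
For almost every $H\in\mathscr H_1$, the set $\mathcal E(H)$ is at most countable.
\end{lemma}
\begin{proof}
Whether $\rho$ is exceptional for $H$ depends only on the corresponding parameter $p\in\mathcal P$. Let $\mathcal B\subset\mathcal P$ be the set of exceptional parameters. By Lemma \ref{boundary}(i) and (ii), $p\in\mathcal B$ if and only if some rational $\tau_2$ is ordinary and satisfies $\tau_*\le\tau_2$ and $\im K(\tau_2)=0$. By Lemma \ref{boundary}(iv), $\mathcal B$ is a Borel set.

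\emph{Step 1: $\mathcal B$ is a null set.} Fix a real parameter $p$, not necessarily in $\mathcal P$, such that every rational point of $(\mathbb S^n)^m$ defines a chart and the parameter in each of these charts is nondegenerate. By Lemma \ref{charts}, almost every $p$ has this property. We claim that $\{M:p_M\in\mathcal B\}$ is null.

Let $p_M\in\mathcal B$. Adding $M$ to the continued solution for $p_M$ gives a solution $K$ of the field with parameter $p$, with $K(0)=M$. It is real at a regular time $\tau_2>\tau_*$. Let $\tau_1$ be the last singular time before $\tau_2$.

On $(\tau_1,\tau_2]$ the matrix $\Xi_j=(\sU_{b_j}-K_j)^{-1}$ is finite, real and increasing, by Lemma \ref{boundary}(ii) and \eqref{theta} for $p_M$. So $(I+\Xi_j(\tau_2)-\Xi_j(\tau))^{-1}$ is bounded and monotone, and it converges as $\tau\downarrow\tau_1$. Hence $K(\tau)$ converges in $\Lambda^m$. The limit is not regular, by Lemma \ref{boundary}(i).

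Choose a rational chart containing the limit, and let $\hat p$ be its parameter. Decrease $\tau_2$ to a rational number so close to $\tau_1$ that $\hat K$ is finite and bounded on $(\tau_1,\tau_2]$. Lemma \ref{boundary}(ii) for $p_M$ gives $\hat K_i'\ge\delta I$. Therefore $\hat K(\tau_2)\in\mathcal Z_{\hat p}$.

For a small rational $\varepsilon$, we recover $M$ from $\hat K(\tau_2)$ by integrating the field backwards along $\Gamma_{\tau_2,\varepsilon}$. Once $\tau_2$, $\varepsilon$ and the chart are fixed, this operation is a holomorphic map on an open set, and it does not depend on $M$. It is locally Lipschitz, so it maps null subsets of $(\mathbb S^n)^m$ to sets of zero $d$-dimensional Hausdorff measure. There are countably many such maps, and the claim follows from Lemma \ref{null}.

By Fubini's theorem, there is $M$ such that $\{p:p_M\in\mathcal B\}$ is null. Since $p\mapsto p_M$ is a linear isomorphism, $\mathcal B$ is null.

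\emph{Step 2: from measure zero to countability.} By Step 1, each fixed $\rho$ is exceptional only for a null set of $H$. By Fubini's theorem, $\mathcal E(H)$ is null for almost every $H$. Fix such an $H$ and $\rho_0\in\mathcal E(H)$. Choose a rational ordinary time $\tau_2>\tau_*(\rho_0)$ at which $K$ is real.

By Lemma \ref{boundary}(iv), $\im K(\tau_2,\rho)$ is real analytic near $\rho_0$. Suppose that it vanishes identically there. Since $\tau_*$ is nonincreasing, all $\rho$ slightly larger than $\rho_0$ are then exceptional, which is impossible. So $\rho_0$ is an isolated zero of $\im K(\tau_2,\cdot)$. For each rational $\tau_2$ there are at most countably many isolated zeros.
\end{proof}

\subsection{The complete spectrum}
We are ready for the main result of the paper.

\begin{theorem}\label{thmB}
Fix $n$, $T$, the chain and the weights $W_i>0$. For Lebesgue almost every $H$ satisfying (H1), the spectrum of $\mathcal L$ is
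\[
\{\rho<\rho_*:\det P_1(T,\rho)=0\}\ \cup\ [\rho_*,\infty),
\]
and it is purely absolutely continuous on $[\rho_*,\infty)$. In particular, the Hamiltonian system \eqref{sys} has exactly $N\le n$ eigenvalues, counted with multiplicity, where $N$ is the number of negative eigenvalues of $P_*$.
\end{theorem}
\begin{proof}
The part of the spectrum below $\rho_*$ is given by Theorem \ref{thmA}. By Lemma \ref{countable}, there is a Borel set $\mathscr G\subset\mathscr H_1$ of full measure on which (H2) holds and $\mathcal E(H)$ is countable.

\emph{Step 1: the singular part.} Let $H\in\mathscr G$, $\rho>\rho_*$ and $\rho\notin\mathcal E(H)$. We claim that $\tau_*(\rho)<T$. Suppose instead that $\tau_*(\rho)=T$. On $(0,T)$ the difference $\Delta=P(\cdot,\rho_*)-P(\cdot,\rho)$ is then positive definite, and both solutions are bounded on $[T/2,T)$. Denote the quantities at $\rho_*$ by a tilde, and put $Q_c=\Theta_c(A_cP_i+C_c)$. Subtracting the two equations \eqref{dual}, as in \eqref{diff}, gives
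\[
\Delta_i'=(\rho-\rho_*)W_i-\tilde D_i^\top\Delta_i-\Delta_iD_i+\sum_{c:i\to j}\tilde Q_c^\top\Delta_jQ_c ,
\]
where $D_i=H^i_{11}P_i+E_i^\top+\sum_{c:i\to j}A_c^\top Q_c$. Moreover, $(P_j-R_c)(\tilde Q_c-Q_c)=A_c\Delta_i-\Delta_j\tilde Q_c$. Let $\beta$ be the least eigenvalue of all the $\Delta_i$, attained at a regime $i$ and a real unit vector $v$. The contribution of $c$ to $v\cdot\Delta_i'v$ equals
\begin{align*}
&\tilde Q_cv\cdot\Delta_j\tilde Q_cv-2\beta\,A_cv\cdot\tilde Q_cv+(\tilde Q_c-Q_c)v\cdot(P_j-R_c)(\tilde Q_c-Q_c)v\\
&\qquad\ge\beta|\tilde Q_cv|^2-2\beta\,A_cv\cdot\tilde Q_cv\ge-\beta|A_cv|^2 .
\end{align*}
Hence $\beta'\ge-\kappa\beta$ almost everywhere on $[T/2,T)$, and so $\beta\ge\delta$ there. Thus $P_j(\tau,\rho_*)\ge R_c+\delta I$, and the $\Theta_c(\cdot,\rho_*)$ are bounded on $[0,T)$. This gives $\tau_*(\rho_*)>T$, contrary to Lemma \ref{threshold}. The claim follows.

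By \eqref{good}, $T$ is ordinary for $\rho$ and $K(T,\rho)\in\mathfrak S$. By Lemma \ref{ac}, the singular part of $\mathcal L$ in $[\rho_*,\infty)$ is carried by the countable set $\mathcal E(H)\cup\{\rho_*\}$. So there is no singular continuous spectrum, and every eigenvalue in $[\rho_*,\infty)$ lies in that set.

\emph{Step 2: the half-line lies in the spectrum.} Let $H\in\mathscr G$ and $v\in\mathbb R^n\setminus\{0\}$. For a very negative $\rho_0$, let $y^0$ come from the real solution of \eqref{sys} with $\rho=\rho_0$, $f=0$ and $x_0=v$. It exists by Lemmas \ref{threshold} and \ref{decouple}. For $\im\rho>0$, the process
\[
y^\rho=y^0+(\rho-\rho_0)(\mathcal L-\rho)^{-1}y^0
\]
belongs to the solution with parameter $\rho$, $f=0$ and $x_0=v$. By \eqref{green} and Lemma \ref{decouple},
\[
v\cdot K_1(T,\rho)v=v\cdot K_1(T,\rho_0)v+(\rho-\rho_0)(y^\rho,y^0).
\]
Let $\rho$ tend to a point $\rho_1\in(\rho_*,\infty)\setminus\mathcal E(H)$. By Step 1 and Lemma \ref{boundary}(iv), the left side has a limit with positive imaginary part. If $\rho_1$ were in the resolvent set, the right side would have a real limit. So the spectrum contains a dense subset of $[\rho_*,\infty)$, hence all of it.

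\emph{Step 3: removal of the remaining eigenvalues.} Let $\mathscr N$ be the set of $H\in\mathscr H_1$ which have an eigenvalue $\rho\ge\rho_*$. We first check that it is measurable. For an integer $k$, consider the pairs $(H,\rho)$ with $\tau_*(\rho)\le T$ for which \eqref{sys} has a solution with $f=0$, $x_0=0$, $|y_0|=1$ and $L^2$ norm at most $k$. This set is closed in $\mathscr H_1\times\mathbb R$, because the integral form of \eqref{sys} passes to weak $L^2$ limits and $y_0$ ranges over a compact set. By Lemma \ref{unique}, $\mathscr N$ is the union over $k$ of the projections of these sets. So it is $\sigma$-compact.

Fix $H\in\mathscr H$, and consider the set of $\lambda$ with $H^{[\lambda]}\in\mathscr N\cap\mathscr G$. By Lemma \ref{shift}, the Riccati solutions of these Hamiltonians differ by real translations of $P$, which preserve real points and regular points. So all these Hamiltonians share the same countable set $\mathcal E\cup\{\rho_*\}$. By Step 1, each of them has an eigenvalue in this set.

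Fix one number $\rho$ of this set. If it is an eigenvalue of $H^{[\lambda]}\in\mathscr H_1$, then Lemmas \ref{shift} and \ref{unique} give a real solution for $H$ with $f=0$, $x_0=-\lambda y_0$ and $y_0\ne0$. For two such values $\lambda\neq\hat\lambda$, identity \eqref{green} gives $(\lambda-\hat\lambda)\,y_0\cdot\hat y_0=0$. So there are at most $n$ such values for each $\rho$.

Hence $\{\lambda:H^{[\lambda]}\in\mathscr N\cap\mathscr G\}$ is countable for every $H$. By Fubini's theorem, $\{H:H^{[\lambda]}\in\mathscr N\cap\mathscr G\}$ is null for some $\lambda$. Since $H\mapsto H^{[\lambda]}$ is an affine bijection, $\mathscr N\cap\mathscr G$ is null. The theorem holds for every $H\in\mathscr G\setminus\mathscr N$.
\end{proof}

\begin{remark}
The set $\mathscr N$ is $\sigma$-compact and null, hence meagre. So the absence of further eigenvalues is also generic in the sense of Baire. For $H$ as in Theorem \ref{thmB} and every $\rho\ge\rho_*$, the operator $\mathcal L-\rho$ is injective but not onto. The FBSDE \eqref{sys} with $x_0=0$ then has at most one solution for every source, and none for some sources. Thus the Fredholm alternative fails on a whole half-line.
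\end{remark}

\begin{remark}
The proof explains the role of \eqref{peng}. Let $m=1$ and $\mathcal J=\emptyset$. Then
\[
\sA+\sC\sU=\sU\,(H_{23}+H_{33}H_{13})^\top\sU ,
\]
and the substitutions of Lemma \ref{charts} change this matrix by a congruence. For $n=1$, the identity \eqref{peng} therefore says exactly that the parameter is degenerate. If instead $H_{23}+H_{33}H_{13}$ has a definite symmetric part, then $\Sigma_p$ is empty in every chart, and Step 1 of the proof of Lemma \ref{countable} gives $\mathcal E(H)=\emptyset$. Under this explicit condition, together with (H1) and (H2), the spectrum is purely absolutely continuous on $(\rho_*,\infty)$ for every $T$.
\end{remark}

\subsection{The number of eigenvalues}
Finally, we show that the bounds $0\le N\le n$ cannot be improved, and that regime switching can remove the first eigenvalue.

\begin{theorem}\label{thmC}
Fix $n$, $T$, the chain and the weights.

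\noindent(i) If $m=1$, then $N\ge1$ for every $H$ satisfying (H1).

\noindent(ii) There is a nonempty open set of monotone Hamiltonians with $N=n$.

\noindent(iii) If $m\ge2$, there is a nonempty open set of monotone Hamiltonians with $N=0$. Almost every Hamiltonian in this set has no eigenvalue.
\end{theorem}
\begin{proof}
(i) Suppose that $P_*\ge0$. Then $P_1(\tau,\rho)\ge0$, and so $0\le\Theta_c\le-R_c^{-1}$, for all $\tau\le T$ and $\rho<\rho_*$. These trajectories stay in a compact set of regular points. Hence $\tau_*(\rho_*)>T$, a contradiction.

(ii) Take $A_c=C_c=0$, $E_i=0$, $H^i_{11}=W_i^{-1}$, $G_i=-W_i$, and $R_c=-W_j$ for $c:i\to j$. This Hamiltonian is monotone, because
\[
2h(i,0,y,z,\theta)=G_iy\cdot y+R_{b_i}z\cdot z+\sum_{c\in\mathcal J_i}q_cR_c(y+\theta^c)\cdot(y+\theta^c).
\]
For $\rho=1+\omega^2$, the solution of \eqref{dual} is $P_i=\omega\cot(\omega\tau)W_i$. If $\omega T$ is slightly larger than $\pi/2$, then $\tau_*(\rho)>T$ and $P_1(T,\rho)<0$. These two properties persist under small changes of $H$, and they imply $N=n$.

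(iii) Take a small ball $\mathscr O$ whose closure consists of monotone Hamiltonians with $R_{b_j}-R_c\ge I$ for all $c:1\to j$, $j\ne1$. For $H\in\mathscr O$, replace $H^1_{22}$ by $H^1_{22}-\nu I$, where $\nu>0$. This preserves monotonicity and changes only $G_1$. By Lemma \ref{threshold} applied to regime $2$, the threshold $\rho_*$ is bounded above uniformly in $\nu$ and $H\in\mathscr O$.

Let $\rho<\rho_*$ and $\tau\le T$. For $c:1\to j$ with $j\ne1$, the inequality $P_j>R_{b_j}$ gives $0\le\Theta_c\le I$. For a loop at $1$, we have $0\le\Theta_c\le K_1$ as long as $K_1$ stays finite. Suppose that $K_1$ reaches the eigenvalue $1$ for the first time, with unit eigenvector $v$. Then \eqref{ric} gives $0\le v\cdot K_1'v\le\kappa-\nu$, where $\kappa$ does not depend on $\nu$, $\rho$ or $H\in\mathscr O$. For $\nu>\kappa$ this is impossible. Hence $P_*\ge I$ and $N=0$ on the translated ball. The last claim follows from Theorem \ref{thmB}.
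\end{proof}

\begin{thebibliography}{99}

\bibitem{AHS1989} S.~Agmon, I.~Herbst and E.~Skibsted. Perturbation of embedded eigenvalues in the generalized $N$-body problem. \emph{Comm. Math. Phys.}, 122:411--438, 1989.

\bibitem{AC1971} J.~Aguilar and J.~M. Combes. A class of analytic perturbations for one-body Schr\"odinger Hamiltonians. \emph{Comm. Math. Phys.}, 22:269--279, 1971.

\bibitem{Be2006} D.~Becherer. Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging. \emph{Ann. Appl. Probab.}, 16:2027--2054, 2006.

\bibitem{B1973} J.-M. Bismut. Conjugate convex functions in optimal stochastic control. \emph{J. Math. Anal. Appl.}, 44:384--404, 1973.

\bibitem{CHW2024} T.~Chen, X.~Hu and Z.~Wu. Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions and Markov chain. arXiv:2404.10398, 2024.

\bibitem{FHS2006} R.~Froese, D.~Hasler and W.~Spitzer. Transfer matrices, hyperbolic geometry and absolutely continuous spectrum for some discrete Schr\"odinger operators on graphs. \emph{J. Funct. Anal.}, 230:184--221, 2006.

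\bibitem{HP1995} Y.~Hu and S.~Peng. Solution of forward-backward stochastic differential equations. \emph{Probab. Theory Related Fields}, 103:273--283, 1995.

\bibitem{JW2021} G.~Jing and P.~Wang. A note on ``Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions''. \emph{C. R. Math.}, 359:99--104, 2021.

\bibitem{JW2023} G.~Jing and P.~Wang. Eigenvalues of stochastic Hamiltonian systems with boundary conditions and its application. arXiv:2101.00572, 2021.

\bibitem{KLW2013} M.~Keller, D.~Lenz and S.~Warzel. On the spectral theory of trees with finite cone type. \emph{Israel J. Math.}, 194:107--135, 2013.

\bibitem{MWZZ2015} J.~Ma, Z.~Wu, D.~Zhang and J.~Zhang. On well-posedness of forward-backward SDEs: a unified approach. \emph{Ann. Appl. Probab.}, 25:2168--2214, 2015.

\bibitem{PP1990} E.~Pardoux and S.~Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14:55--61, 1990.

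\bibitem{P2000} S.~Peng. Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions. \emph{Stochastic Process. Appl.}, 88:259--290, 2000.

\bibitem{PW1999} S.~Peng and Z.~Wu. Fully coupled forward-backward stochastic differential equations and applications to optimal control. \emph{SIAM J. Control Optim.}, 37:825--843, 1999.

\bibitem{SLY2016} J.~Sun, X.~Li and J.~Yong. Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. \emph{SIAM J. Control Optim.}, 54:2274--2308, 2016.

\bibitem{WW2017} H.~Wang and Z.~Wu. Eigenvalues of stochastic Hamiltonian systems driven by Poisson process with boundary conditions. \emph{Bound. Value Probl.}, 2017:164, 2017.

\bibitem{ZLX2021} X.~Zhang, X.~Li and J.~Xiong. Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems of Markovian regime switching system. \emph{ESAIM Control Optim. Calc. Var.}, 27:69, 2021.

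\bibitem{ZY2003} X.~Y. Zhou and G.~Yin. Markowitz's mean-variance portfolio selection with regime switching: a continuous-time model. \emph{SIAM J. Control Optim.}, 42:1466--1482, 2003.

\end{thebibliography}

\end{document}
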